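# Joint Sensor and Actuator Scheduling Beyond Separation: Tight Bounds from the Gaps between Hankel Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many weighted sensor and actuator activations are needed to preserve all finite-horizon Hankel singular values of an $n$-state linear system to relative accuracy $\epsilon$, given how those values are spaced. Suppose that their squares drop by a factor of at least $e^{\delta}$ every $\mu$ indices, and let $\delta,\epsilon\in(0,1]$. We prove that the worst-case number of activations, over systems with any number of inputs and outputs, is of order
$$n\min\Big\{n,\ \epsilon^{-2},\ \epsilon^{-1}+\mu+\sqrt{\mu/(\delta\epsilon)}\Big\}.$$
For fixed $\mu,\delta$ and $n\ge\epsilon^{-2}$ this is $n/\epsilon$, whereas every method that schedules sensors and actuators separately needs order $n/\epsilon^2$. We also find the sharp constant. With $\kappa_{\rm s}$ sensor and $\kappa_{\rm a}$ actuator activations, where $n\mu/\delta\ll\kappa_{\rm s},\kappa_{\rm a}\ll n^2$, the optimal worst-case logarithmic error in the squared values is $(1+o(1))\big(\frac n{2\kappa_{\rm s}}+\frac n{2\kappa_{\rm a}}\big)$. The upper bounds are existence results.

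**Keywords:** Sparse sensor and actuator scheduling; Hankel singular values; fundamental limits; separation principle.

## 1 Introduction

In power grids, traffic networks and other large systems, every measurement and control action consumes energy or bandwidth. One would like to activate few sensors and actuators (S/A) while retaining the input–output performance of the fully equipped system. Finding a smallest fixed actuator set that ensures controllability is NP-hard (Olshevsky, 2014). Weighted, time-varying schedules are more tractable; see Ballotta et al. (2026) for a survey.

Siami, Olshevsky and Jadbabaie (2018) used the sparsification method of Batson, Spielman and Srivastava (2012) to approximate a controllability Gramian. Siami and Jadbabaie (2020) sparsified the two Gramians separately. With $\kappa_{\rm s}$ sensor and $\kappa_{\rm a}$ actuator activations, this preserves every squared Hankel singular value within a factor $e^{\pm\epsilon}$, where
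$$\epsilon=2\tanh^{-1}\sqrt{n/\kappa_{\rm s}}+2\tanh^{-1}\sqrt{n/\kappa_{\rm a}}.\tag{1}$$
The square roots are unavoidable when a whole Gramian must be approximated (Batson et al., 2012; Srivastava and Trevisan, 2017). However, a Gramian has about $n^2/2$ free entries, and there are only $n$ Hankel singular values.

In this paper we determine, up to absolute constants, how the worst-case cost of preserving these $n$ numbers depends on their spacing (Theorem 2). For instance, $O(n/\epsilon)$ activations suffice whenever consecutive squared values differ by a factor of at least $e^{\epsilon}$. For geometrically decaying values and budgets well between $n$ and $n^2$, the optimal replacement for (1) is asymptotically (Theorem 3)
$$\epsilon_0=\frac n{2\kappa_{\rm s}}+\frac n{2\kappa_{\rm a}}.\tag{2}$$
No separated design attains this rate (Theorem 4). On such systems, separation costs a worst-case factor of order $1/\epsilon$ in activations when $n\ge\epsilon^{-2}$.

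Our approach combines two known ideas. One is sparsification under exact linear constraints, which grew out of Reis and Rothvoss (2020); see Lau, Wang and Zhou (2025) and Friedland (2026). The other is that an off-diagonal perturbation across a spectral gap moves eigenvalues only to second order (Mathias, 1998). Linear constraints have also been used to preserve low graph eigenpairs (Babecki, Steinerberger and Thomas, 2023) and to obtain a $1/\epsilon$ dependence for effective resistances (Chu et al., 2018). Manohar, Kutz and Brunton (2018) used balanced coordinates for greedy S/A selection. To our knowledge, neither the dependence on Hankel gaps nor the rate (2) has been obtained before.

## 2 Preliminaries and Definitions

### 2.1 Mathematical Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues and singular values are listed in decreasing order. The symbol $\asymp$ means equality up to absolute constant factors.

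A *tight frame* is a real matrix $V$, with columns $v_j$, such that $VV^\top=I$. A *weighting* is a vector $s\ge0$. Its *size* is its number of nonzero entries, and its *error matrix* is $E=\sum_js_jv_jv_j^\top-I$.

A symmetric matrix is *$\ell$-hollow* if its $(a,b)$ entry vanishes whenever $|a-b|<\ell$. In dimension $n$, this amounts to at most $n\ell$ linear equations. A vector is *$\ell$-local* if its support lies within $\ell$ consecutive coordinates.

### 2.2 Linear Systems, Schedules and Hankel Matrices

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\qquad x(k)\in\mathbb R^n,$$
with a fixed horizon $t$. Put $\mathcal R=[B\ AB\ \cdots\ A^{t-1}B]$, and let $\mathcal O$ stack $C,CA,\dots,CA^{t-1}$. The Gramians are $\mathcal P=\mathcal R\mathcal R^\top$ and $\mathcal Q=\mathcal O^\top\mathcal O$, and the Hankel matrix is $\mathcal H=\mathcal O\mathcal R$.

**Assumption 1.** Both Gramians are positive definite.

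The Hankel singular values are $\sigma_i=\sigma_i(\mathcal H)$, $i\le n$. Their squares $\lambda_i=\sigma_i^2$ are the eigenvalues of $\mathcal P\mathcal Q$.

A *schedule* assigns a nonnegative gain to each sensor and each actuator at each time. Collect the gains in diagonal matrices $\Gamma_{\rm s}$ and $\Gamma_{\rm a}$. The scheduled system has
$$\hat{\mathcal H}=\Gamma_{\rm s}\mathcal H\Gamma_{\rm a},\qquad\hat{\mathcal P}=\mathcal R\Gamma_{\rm a}^2\mathcal R^\top,\qquad\hat{\mathcal Q}=\mathcal O^\top\Gamma_{\rm s}^2\mathcal O.$$
Let $\hat\lambda_i$ be the eigenvalues of $\hat{\mathcal P}\hat{\mathcal Q}$. An *activation* is a nonzero gain, so $\kappa$ activations correspond to $\kappa/t$ active devices per step on average.

### 2.3 Hankel-based Accuracy

**Definition 1.** The *error* of a schedule is $\max_{i\le n}|\log(\hat\lambda_i/\lambda_i)|$. The schedule is *$\epsilon$-accurate* if its error is at most $\epsilon$.

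Such a schedule preserves, within $e^{\pm\epsilon}$, every monotone function of $(\lambda_i)$ that is homogeneous of degree one. The squared Hankel norm is an example.

**Remark 1.** Siami and Jadbabaie phrase their definition as a semidefinite inequality for $\mathcal Q^{1/2}\mathcal P\mathcal Q^{1/2}$. Definition 1 is its coordinate-free consequence for the Hankel singular values. All our results concern Definition 1.

**Definition 2.** For an integer $\mu\ge1$ and $0<\delta\le1$, the class $\mathcal S(n,\mu,\delta)$ consists of the $n$-state systems, with any number of inputs and outputs, for which
$$\lambda_{i+\mu}\le e^{-\delta}\lambda_i\qquad(1\le i\le n-\mu).$$

Every class contains $\mathcal S(n,1,1)$. For $\mu\ge n$ the class contains all $n$-state systems.

## 3 Matrix Sparsification with a Vanishing Band

We use the following special case of Friedland (2026, Theorem 3.1).

**Lemma 1.** There is an absolute constant $C_0$ such that, for $\ell\ge0$ and $0<\eta\le1$, every tight frame in $\mathbb R^n$ has a weighting of size at most $n\ell+C_0n/\eta^2$ whose error matrix is $\ell$-hollow and has norm at most $\eta$.

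The constant in (2) requires a sharper bound on the action of the error matrix on local vectors.

**Theorem 1.** For every $\alpha\in(0,1)$ there is $K=K(\alpha)\ge1$ with the following property. Let $\ell\ge1$ and $0<\rho\le\min\{K^{-2},\alpha^2/(9\ell)\}$. Every tight frame in $\mathbb R^n$ has a weighting of size at most $(1+\alpha)n/\rho$ whose error matrix $E$ is $\ell$-hollow and satisfies
$$\|E\|\le K\sqrt\rho,\qquad\|Ey\|^2\le(1+8\alpha)\rho\|y\|^2\quad\text{for all $\ell$-local }y.$$

We minimize a potential and count the fractional coordinates of the minimizer through its second variation, following Friedland (2026). The resolvent term is the barrier of Batson et al. with an optimized location, as in Allen-Zhu, Liao and Orecchia (2015). The term $x_j(1-x_j)$ adapts the energy argument of Bansal, Dadush and Garg (2016).

**Proof.** *Step 1: a starting point.* Put $k=n/\rho$, so that $n\ell\le\alpha^2k/9$. Apply Lemma 1 with $\eta=\sqrt{\alpha\rho}$. Split each nonzero term $s_jv_jv_j^\top$ into $\lceil s_j\|v_j\|^2/\rho\rceil$ equal pieces. The traces sum to $n$, so the number $M$ of pieces satisfies
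$$M\le n\ell+C_0k/\alpha+k\le C_1k/\alpha,\qquad C_1=C_0+2.$$
Write the pieces as $\rho x_j^0w_jw_j^\top$, with $\|w_j\|=1$ and $0<x_j^0\le1$. Define
$$E(x)=\rho\sum_jx_jw_jw_j^\top-I,\qquad\mathcal X=\{x\in[0,1]^M:E(x)\text{ is $\ell$-hollow}\}.$$
Then $x^0\in\mathcal X$. Taking traces shows that $\sum_jx_j=k$ on $\mathcal X$.

*Step 2: the potential.* Set
$$Y(x)=\rho^{-1}E(x)^2+(1+\alpha)\rho\sum_jx_j(1-x_j)w_jw_j^\top .$$
Let $Y_i$ be the principal submatrix of $Y$ on the indices in $[i,i+\ell)\cap[1,n]$. Put
$$\Phi(Y)=\beta^{-1}\log\sum_{i=1}^n\operatorname{tr}e^{\beta Y_i},\qquad\beta=\alpha^{-1}\log(2n^2).$$
For $Y\succeq0$ we have $\max_i\|Y_i\|\le\Phi(Y)\le\max_i\|Y_i\|+\alpha$. The gradient of $\Phi$ is positive semidefinite, and adding an $\ell$-hollow matrix to $Y$ does not change $\Phi$.

For $u>\rho^{-1/2}\|E(x)\|$, let $R_\pm=(uI\mp\rho^{-1/2}E(x))^{-1}$ and $R=R_+\oplus R_-$. With $\gamma=\alpha^6/(2000C_1)$, minimize
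$$J(x,u)=\Phi(Y(x))+\gamma\Big(u+\frac{\operatorname{tr}R}n\Big)+\frac{\alpha^2}{C_1k}\sum_j\sqrt{x_j}$$
over $x\in\mathcal X$ and such $u$. All terms are nonnegative and the sublevel sets are compact, so a minimizer $(x,u)$ exists.

We have $Y(x^0)\preceq\alpha I+(1+\alpha)(I+E(x^0))$, and hence $\|Y_i(x^0)\|\le1+2\alpha$. Therefore
$$J(x,u)\le J(x^0,2)\le(1+3\alpha)+4\gamma+\alpha\le1+8\alpha.$$
Since $E^2\preceq\rho Y$, both asserted norm bounds follow, with $K=9/\gamma$.

*Step 3: the first variation.* The equation $\partial J/\partial u=0$ gives $\operatorname{tr}R^2=n$. Put $r_j=w_j^\top(R_+^2+R_-^2)w_j$. As $\|E\|\le1$,
$$\sum_jx_jr_j=\rho^{-1}\operatorname{tr}\big[(R_+^2+R_-^2)(I+E)\big]\le2k.\tag{3}$$

*Step 4: the second variation.* Let $f$ be the number of coordinates with $0<x_j<1$. At most $k$ coordinates equal one, so it suffices to prove $f<\alpha k$. Suppose that $f\ge\alpha k$.

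Consider directions $z_j=x_j^{3/4}\xi_j$, $\xi\in\mathbb R^f$, supported on the fractional coordinates. Write $Z=\sum_jz_jw_jw_j^\top$. Require that $Z$ and the derivative of $Y$ in direction $z$ both be $\ell$-hollow. This imposes at most $2n\ell<\alpha f/4$ linear equations, and it ensures that $x+\tau z\in\mathcal X$ for small $|\tau|$. We compute the coefficient of $\tau^2$ in each term of $J(x+\tau z,u)$.

For the first term, let $\Omega=\nabla\Phi(Y(x))$, and define $G\succeq0$ by $z^\top Gz=\operatorname{tr}(\Omega Z^2)$. Since $G_{jj}=w_j^\top\Omega w_j$, the coefficient is
$$\rho\Big(z^\top Gz-(1+\alpha)\sum_jG_{jj}z_j^2\Big).\tag{4}$$
Rescale the nonzero diagonal entries of $G$ to one by a diagonal congruence. The resulting matrix has trace at most $f$, so at most $f/(1+\alpha)$ of its eigenvalues exceed $1+\alpha$. Thus the form (4) is nonpositive on a subspace of $\mathbb R^f$ of dimension at least $\alpha f/2$.

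For the second term, the coefficient is $(\gamma/k)\|T\xi\|_F^2$, where $T\xi=R^{1/2}(Z\oplus-Z)R$. The image under $T$ of the $j$th coordinate vector has squared norm
$$x_j^{3/2}\sum_\pm(w_j^\top R_\pm w_j)(w_j^\top R_\pm^2w_j)\le(x_jr_j)^{3/2}.$$
By (3), the sum of the singular values of $T$ is at most
$$\sum_{j:\,0<x_j<1}(x_jr_j)^{3/4}\le f+2k\le3f/\alpha.$$
Hence $\|T\xi\|_F\le12\alpha^{-2}\|\xi\|$ on a subspace of codimension at most $\alpha f/4$.

For the third term, the coefficient is $-\alpha^2\|\xi\|^2/(8C_1k)$.

By counting dimensions, some $\xi\ne0$ lies in both subspaces and satisfies the linear equations. For this $\xi$ the total coefficient is at most
$$\frac1k\Big(\frac{144\gamma}{\alpha^4}-\frac{\alpha^2}{8C_1}\Big)\|\xi\|^2<0,$$
contradicting minimality. Merging pieces that came from the same column gives the required weighting. ∎

The next lemma is a relative version of the quadratic residual bound. It explains why a vanishing band is useful.

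**Lemma 2.** Let $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)\succ0$ satisfy $\lambda_{i+\ell}\le\theta\lambda_i$, where $\ell\ge1$ and $0<\theta<1$. Let $E$ be $\ell$-hollow, with $\|E\|\le\eta<1-\theta$ and $\|Ey\|^2\le\nu\|y\|^2$ for all $\ell$-local $y$. Put $\omega=\nu/(1-\theta-\eta)$. Then the eigenvalues $\lambda_i'$ of $(I+E)\Lambda$ satisfy
$$1-\omega\le\lambda_i'/\lambda_i\le1+\theta\omega.$$

**Proof.** The $\lambda_i'$ are the min–max values of $x^\top(I+E)x/x^\top\Lambda^{-1}x$.

For the lower bound we may assume $\omega<1$. Let $x=y+z$, with $y$ supported on $(i-\ell,i]$ and $z$ on $[1,i-\ell]$. Then $y^\top Ey=0$ and $\lambda_ix^\top\Lambda^{-1}x\le\|y\|^2+\theta\|z\|^2$. Also
$$2|z^\top Ey|\le\omega\|y\|^2+(1-\theta-\eta)\|z\|^2,$$
so $x^\top(I+E)x\ge(1-\omega)\|y\|^2+\theta\|z\|^2$. The quotient is therefore at least $(1-\omega)\lambda_i$ on an $i$-dimensional subspace.

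For the upper bound, support $y$ on $[i,i+\ell)$ and $z$ on $[i+\ell,n]$. Then $\lambda_ix^\top\Lambda^{-1}x\ge\|y\|^2+\|z\|^2/\theta$. Now use
$$2|z^\top Ey|\le\theta\omega\|y\|^2+\theta^{-1}(1-\theta-\eta)\|z\|^2$$
to get $x^\top(I+E)x\le(1+\theta\omega)\|y\|^2+\|z\|^2/\theta$. The quotient is at most $(1+\theta\omega)\lambda_i$ on a subspace of dimension $n-i+1$. ∎

## 4 Joint Sparse S/A Scheduling Problems

Fix the horizon and a class $\mathcal S(n,\mu,\delta)$. We consider three questions.

1. What is the least number $N^*(\epsilon)$ such that every system in the class has an $\epsilon$-accurate schedule with at most $N^*(\epsilon)$ activations in total?
2. Allow at most $\kappa_{\rm s}$ sensor and $\kappa_{\rm a}$ actuator activations. What is $\epsilon^*(\kappa_{\rm s},\kappa_{\rm a})$, the supremum over the class of the infimal error?
3. Can a *separated rule* do as well? Such a rule may know $n$, $t$ and $\epsilon$, but it computes the actuator gains from $(A,B)$ alone and the sensor gains from $(A,C)$ alone.

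## 5 An Optimal Weighted Joint S/A Schedule

The first two questions have the following answers, for every horizon.

**Theorem 2.** For all integers $n,\mu\ge1$ and all $\delta,\epsilon\in(0,1]$,
$$N^*(\epsilon)\asymp n\min\Big\{n,\ \frac1{\epsilon^2},\ \frac1\epsilon+\mu+\sqrt{\frac{\mu}{\delta\epsilon}}\Big\}.$$

**Theorem 3.** For every $\xi>0$ there is $D=D(\xi)$ such that, with $\epsilon_0$ as in (2):

(a) $\epsilon^*(\kappa_{\rm s},\kappa_{\rm a})\le(1+\xi)\epsilon_0$ whenever $\kappa_{\rm s},\kappa_{\rm a}\ge Dn\mu/\delta$;

(b) $\epsilon^*(\kappa_{\rm s},\kappa_{\rm a})\ge(1-\xi)\epsilon_0$ whenever $Dn\le\kappa_{\rm s},\kappa_{\rm a}\le n^2/D$.

We prove the upper bounds here and the lower bounds in Section 6.

### Construction Results

**Algorithm 1 (cascade schedule).**

1. Diagonalize $\mathcal P^{1/2}\mathcal Q\mathcal P^{1/2}=W\Lambda W^\top$, with $W$ orthogonal and the eigenvalues decreasing.
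2. Weight the tight frame $W^\top\mathcal P^{-1/2}\mathcal R$ by Lemma 1 or Theorem 1. Use the weights as squared actuator gains, and form $\hat{\mathcal P}$.
3. Diagonalize $\mathcal Q^{1/2}\hat{\mathcal P}\mathcal Q^{1/2}=W'\Lambda'W'^\top$ in the same way.
4. Weight the tight frame $W'^\top\mathcal Q^{-1/2}\mathcal O^\top$ likewise. Use the weights as squared sensor gains.

Let $E$ and $E'$ be the two error matrices. Then $\hat{\mathcal P}\mathcal Q$ is similar to both $(I+E)\Lambda$ and $\Lambda'$, while $\hat{\mathcal Q}\hat{\mathcal P}$ is similar to $(I+E')\Lambda'$. Each stage therefore has the form treated in Lemma 2.

**Proof of the upper bound in Theorem 2.** Use Lemma 1 in both stages. The choice $\ell=n$, $\eta=1$ gives zero error with $O(n^2)$ activations. The choice $\ell=0$, $\eta=\epsilon/4$ changes each eigenvalue by a factor in $[1-\epsilon/4,1+\epsilon/4]$ per stage. It is $\epsilon$-accurate and uses $O(n/\epsilon^2)$ activations.

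For the third bound, put $\tau=\min\{1,\sqrt{\delta/(\mu\epsilon)}\}$. If $\tau<\epsilon$, then $\sqrt{\mu/(\delta\epsilon)}>\epsilon^{-2}$ and we are done. Otherwise take
$$\ell=\mu\lceil2\tau/\delta\rceil,\qquad\theta=e^{-\tau},\qquad\eta=\tfrac14\sqrt{\epsilon\tau},\qquad\nu=\eta^2.$$
Then $1-\theta\ge\tau/2$ and $\eta\le\tau/4$, so $\omega\le\epsilon/4$.

Initially $\lambda_{i+\ell}\le e^{-2\tau}\lambda_i$. By Lemma 2, the first stage moves each $\log\lambda_i$ by at most $\epsilon/2$. The new eigenvalues therefore satisfy the gap hypothesis with $e^{-2\tau+\epsilon}\le\theta$, and the second stage also moves each logarithm by at most $\epsilon/2$.

The number of activations is
$$O\Big(n\Big(\mu+\frac{\mu\tau}\delta+\frac1{\epsilon\tau}\Big)\Big)=O\Big(n\Big(\frac1\epsilon+\mu+\sqrt{\frac\mu{\delta\epsilon}}\Big)\Big).\qquad∎$$

**Proof of Theorem 3(a).** Fix $\alpha\le1/10$ and put $\ell=\mu\lceil\delta^{-1}\log(2/\alpha)\rceil$, so that $\lambda_{i+\ell}\le(\alpha/2)\lambda_i$. In the stage with budget $\kappa$, use Theorem 1 with $\rho=(1+\alpha)n/\kappa$. If $D$ is large enough in terms of $\alpha$, then $\rho\ell\le\alpha^2/9$ and $K\sqrt\rho\le\alpha$.

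Apply Lemma 2 with $\theta=\eta=\alpha$ and $\nu=(1+8\alpha)\rho$. This gives
$$\omega=\frac{(1+8\alpha)(1+\alpha)}{1-2\alpha}\cdot\frac n\kappa\le\frac{\alpha^2}3.$$
After the first stage, the ratio of eigenvalues $\ell$ places apart is at most $(\alpha/2)(1+\omega)/(1-\omega)\le\alpha$. Hence the lemma also applies in the second stage.

All the numbers $\log(\hat\lambda_i/\lambda_i)$ thus lie in one interval of length $(1+O(\alpha))(n/\kappa_{\rm s}+n/\kappa_{\rm a})$. Multiplying the actuator gains by a common factor centers this interval at zero. The error is then at most $(1+O(\alpha))\epsilon_0$. ∎

### Tradeoffs

For $\mu=1$ and $n\ge\epsilon^{-2}$, Theorem 2 has three regimes.

| Gap $\delta$ | Order of $N^*(\epsilon)$ |
|---|---|
| $\delta\ge\epsilon$ | $n/\epsilon$ |
| $\epsilon^3\le\delta\le\epsilon$ | $n/\sqrt{\delta\epsilon}$ |
| $\delta\le\epsilon^3$ | $n/\epsilon^2$ |

In the first regime, the construction allows each Gramian a relative error of $\sqrt\epsilon/4$. That error couples only modes whose Hankel singular values are far apart, so its effect on those values is of order $\epsilon$.

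## 6 Fundamental Limits

Every rank-$n$ matrix $H$ factors as $CB$ for an $n$-state system with $A=0$. For any horizon, the Hankel matrix of that system is $H$ bordered by zeros. It therefore suffices to construct matrices $H$.

Suppose $H=U^\top\Sigma V$, with $U,V$ tight frames and $\Sigma=\operatorname{diag}(\sigma_i)$. Then the $\hat\lambda_i$ are the eigenvalues of $\Sigma\tilde P\Sigma\tilde Q$, where $\tilde P=V\Gamma_{\rm a}^2V^\top$ and $\tilde Q=U\Gamma_{\rm s}^2U^\top$. Finite error forces both matrices to be positive definite, so $N^*\ge2n$. The *normalized Gramian* of a weighted frame is $\sum_js_jv_jv_j^\top$ divided by its mean eigenvalue.

### Two Families of Frames

Let $a\in\{1,\dots,g\}$ and $b\in\{1,\dots,h+1\}$. With respect to the uniform distributions, let $\phi(a)\in\mathbb R^g$ list an orthonormal basis of the functions of $a$, starting with the constant $1$. Let $\psi(b)\in\mathbb R^h$ list an orthonormal basis of the mean-zero functions of $b$. The vectors $(\phi(a),\psi(b))/\sqrt{g(h+1)}$ form a tight frame $V_{g,h}$ in $\mathbb R^{g+h}$.

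**Lemma 3.** Let $P\succ0$ be the normalized Gramian of a weighting of $V_{g,h}$ of size at most $k$. Let $P_1$ be its leading $g\times g$ block, and let $S_P$ be the Schur complement of that block. Then the $(1,1)$ entry of $P$ is $1$, both $\det P_1$ and $\det S_P$ are at most $1$, and
$$\log\det S_P\le1-\frac{gh}k(\det P_1)^{1/g}.\tag{5}$$

**Proof.** We have $\phi(a)^\top\phi(a')=g\mathbf 1_{a=a'}$ and $\psi(b)^\top\psi(b')=(h+1)\mathbf 1_{b=b'}-1$. Thus $P$ is the second-moment matrix of $(\phi(a),\psi(b))$ under a probability distribution on at most $k$ pairs. In particular, its first entry is $1$.

Let $d_a$ be the marginal probability of $a$, and let $k_a$ count the support pairs with first entry $a$. The eigenvalues of $P_1$ are $gd_a$. They have mean one, so $\det P_1\le1$.

Since $\phi$ spans all functions of $a$, we have $S_P=\sum_ad_a\operatorname{Cov}(\psi\mid a)$. Its trace is at most $h$, so $\det S_P\le1$. Moreover,
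$$\|\mathbb E[\psi\mid a]\|^2=(h+1)\sum_b\Pr(b\mid a)^2-1\ge\frac{h+1}{k_a}-1.$$
Hence $\operatorname{tr}S_P\le(h+1)(1-\sum_ad_a/k_a)$. Two applications of the AM–GM inequality give
$$\sum_a\frac{d_a}{k_a}\ge\frac{(\det P_1)^{1/g}}{(\prod_ak_a)^{1/g}}\ge\frac gk(\det P_1)^{1/g}.$$
Now (5) follows from $\log\det S_P\le h\log(\operatorname{tr}S_P/h)$. ∎

Call a frame *flat* if all its entries have the same absolute value. Its normalized Gramians have unit diagonal, and hence determinant at most one.

**Lemma 4.** For every $r\ge1$ there is a flat tight frame $F_r$ in $\mathbb R^r$ with the following property. If a weighting of size $k$ has normalized Gramian $P\succ0$, then
$$-\log\det P\ge\frac{r^2}{32k}-1.$$

**Proof.** Necessarily $k\ge r$. For $r\le32$ the right side is nonpositive, and $r$ rows of a normalized Hadamard matrix suffice.

For $r>32$, choose $g=2^d$ with $r/4<g\le r/2$. Then $g\ge16$. Take as rows $r$ distinct normalized characters of $\mathbb Z_2^d\times\mathbb Z_2^d$, including the $2g-1$ characters that depend on only one factor. Those rows form a frame $V_{g,g-1}$.

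Put $\Delta=-\log\det P$. Fischer's inequality gives $e^{-\Delta}\le\det P_1\det S_P$, where the blocks refer to this subframe. Both factors are at most one, so each is at least $e^{-\Delta}$. By (5),
$$\Delta\ge\frac{g(g-1)}ke^{-\Delta/g}-1.$$
If $\Delta\le g/4$, the right side is at least $g^2/(2k)-1\ge r^2/(32k)-1$. Otherwise $\Delta>r/16\ge r^2/(16k)$. ∎

### The Sharp Constant

**Proof of Theorem 3(b).** Fix $\alpha\le1/10$ and $D\ge\alpha^{-2}$. The budget conditions imply $n\ge D^2$ and $D/n\le\epsilon_0\le1/D$. Put $h=\lceil\alpha n\rceil$ and $g=n-h$. For $0<\zeta\le1/2$, consider
$$H=V_{g,h}^\top\Sigma V_{g,h},\qquad\sigma_i=\zeta^{i-1}.$$
These systems belong to $\mathcal S(n,1,1)$.

If $\epsilon^*\ge\epsilon_0$ there is nothing to prove. Otherwise fix $\epsilon\in(\epsilon^*,\epsilon_0)$, and for each $\zeta$ take an $\epsilon$-accurate schedule within the budgets. Let $\pi$ be the product of the mean eigenvalues of $\tilde P$ and $\tilde Q$. Along a sequence $\zeta\to0$, the normalized weights converge. Their limits respect the budgets; call the limiting normalized Gramians $P$ and $Q$.

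The product of the $j$ largest singular values of a matrix is the norm of its $j$th exterior power. The matrix $(\wedge^j\Sigma)/(\sigma_1\cdots\sigma_j)$ tends to the projection onto the first coordinate. Consequently,
$$\prod_{i\le j}\frac{\hat\lambda_i}{\pi\lambda_i}\longrightarrow\det P_{[j]}\det Q_{[j]},\tag{6}$$
where $[j]$ denotes the leading $j\times j$ block.

For $j=1$ the limit is one. By accuracy, every factor in (6) is therefore at least $e^{-2\epsilon}-o(1)$. Taking $j=g$ and $j=n$ shows that $P,Q\succ0$ and
$$\det P_1\det Q_1\ge e^{-2\epsilon g},\qquad\det S_P\det S_Q\ge e^{-2\epsilon h}.$$
Each of $\det P_1$ and $\det Q_1$ is at most one, so each is at least $e^{-2\epsilon g}$. Adding (5) for $P$ and $Q$ and dividing by $2h$ yields
$$\epsilon\ge e^{-2\epsilon}\frac gn\epsilon_0-\frac1h\ge\big((1-2\alpha)^2-\alpha\big)\epsilon_0\ge(1-5\alpha)\epsilon_0.$$
Let $\epsilon$ decrease to $\epsilon^*$, and choose $\alpha\le\xi/5$. ∎

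### The Remaining Regimes

The order $n/\epsilon$ does not require the extreme grading used above. The next result applies to a prescribed spectrum.

**Proposition 1.** Let $0<\epsilon\le1/4$ and $1\le L\le n$. Let $\sigma_1\ge\dots\ge\sigma_n>0$ satisfy $\sigma_{i+L}\le\epsilon\sigma_i$. For some system with exactly these Hankel singular values, every $\epsilon$-accurate schedule has at least $n^2/(32(L+6\epsilon n))$ actuator activations.

**Proof.** Partition the indices by their residues modulo $L$. The class containing $b\le L$ has size $r_b$, which is nonincreasing in $b$. Let $\Sigma_b$ contain its singular values, and take $H=\bigoplus_bF_{r_b}^\top\Sigma_bF_{r_b}$.

For block $b$ of a schedule, let $P_b,Q_b$ be the normalized Gramians, and let $\pi_b$ be the product of the two normalizing factors. By flatness, the scheduled block is a sum of rank-one matrices with norms $\sqrt{\pi_b}\,\sigma_i$. Its norm is therefore at least
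$$\sqrt{\pi_b}\,\sigma_b\Big(1-\frac\epsilon{1-\epsilon}\Big)\ge\sqrt{\pi_b}\,\sigma_be^{-2\epsilon}.$$
The norms of the first $j$ blocks are $j$ of the singular values of $\hat{\mathcal H}$. The product of their squares is thus at most $e^{j\epsilon}\lambda_1\cdots\lambda_j$, which gives $\sum_{b\le j}\log\pi_b\le5\epsilon j$. Summation by parts yields $\sum_br_b\log\pi_b\le5\epsilon n$.

On the other hand,
$$e^{-\epsilon n}\le\prod_i\frac{\hat\lambda_i}{\lambda_i}=\prod_b\pi_b^{r_b}\det P_b\det Q_b.$$
Hence $-\sum_b\log\det P_b\le6\epsilon n$. If block $b$ has $k_b$ actuator activations, Lemma 4 gives $\sum_br_b^2/k_b\le32(L+6\epsilon n)$. The left side is at least $n^2/\sum_bk_b$ by Cauchy–Schwarz. ∎

The other terms in Theorem 2 come from clusters of nearby singular values. We first treat one cluster.

**Lemma 5.** Let $\epsilon,w\le1/2$ satisfy $r\epsilon(w+\epsilon)\le1$, and let $\theta_1,\dots,\theta_r\in[-w,w]$ sum to zero. There is a rank-$2r$ matrix $H_0$ with squared singular values $1\pm\theta_j$ for which every $2\epsilon$-accurate schedule has at least $r^2/288$ actuator activations.

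**Proof.** Index the states by $(a,j)\in\{1,2\}\times\{1,\dots,r\}$. Put $\lambda_{1j}=1+\theta_j$, $\lambda_{2j}=1-\theta_j$ and $\Sigma=\operatorname{diag}(\sqrt{\lambda_{aj}})$. Let $V=F_r\oplus F_r$, with one block for each $a$. Let $U$ have the columns $(\mathbf e_{1j}\pm\mathbf e_{2j})/\sqrt2$, and set $H_0=U^\top\Sigma V$.

For any schedule of finite error, $\tilde P=p_1P_1\oplus p_2P_2$, where $P_1$ and $P_2$ have unit diagonal. The matrix $\tilde Q$ has one $2\times2$ block for each $j$, with equal diagonal entries $q_j$. The off-diagonal supports of $\tilde P$ and $\tilde Q$ are disjoint, so
$$\sum_i\hat\lambda_i=\operatorname{tr}(\Sigma\tilde P\Sigma\tilde Q)=\sum_{a,j}\lambda_{aj}p_aq_j.$$
The probability weights $\lambda_{aj}/(2r)$ have uniform marginals. By weighted AM–GM,
$$\frac1{2r}\sum_i\hat\lambda_i\ge\pi:=(p_1p_2)^{1/2}\Big(\prod_jq_j\Big)^{1/r}.$$
Hadamard's inequality gives $\prod_i(\hat\lambda_i/\lambda_i)\le\pi^{2r}\det P_1$.

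Write $\hat\lambda_i=\lambda_ie^{z_i}$, with $|z_i|\le2\epsilon$. Using $\log\pi\le\pi-1$ and $\sum_i\lambda_i=2r$, we obtain
$$-\log\det P_1\le\sum_i\big[(\lambda_i-1)z_i+\lambda_i(e^{z_i}-1-z_i)\big]\le2r(2\epsilon w+4\epsilon^2)\le8.$$
Lemma 4 completes the proof. ∎

The costs of clusters need not add in a plain direct sum, because large gains can reassign singular values between blocks. The following construction prevents this.

**Lemma 6.** Let $\epsilon>0$, and suppose that a rank-$d$ matrix $H_0$ in $\mathcal S(d,\mu,\delta)$ needs at least $k$ actuator activations for accuracy $2\epsilon$. Then some system in $\mathcal S(n,\mu,\delta)$ needs at least $k\lfloor n/(2d)\rfloor$ actuator activations for accuracy $\epsilon$.

**Proof.** Put $q=\lfloor n/(2d)\rfloor$. For a large $\Theta$ and $1\le b\le q$, set
$$H_b=\frac12\left[\Theta^b\begin{pmatrix}1&1\\1&1\end{pmatrix}+\Theta^{-b}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\right]\otimes H_0.$$
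The nonzero singular values of $H_b$ are $\Theta^{\pm b}\sigma_i(H_0)$. Let $H$ be the direct sum of $H_1,\dots,H_q$ and $\operatorname{diag}(e^{-i})_{i\le n-2dq}$. For large $\Theta$, this system lies in $\mathcal S(n,\mu,\delta)$.

Fix an $\epsilon$-accurate schedule. Below, implied constants are independent of $\Theta$ and of the schedule. Every block retains its rank, and $\hat{\mathcal H}$ has exactly $d$ singular values of order $\Theta^j$ for each $j=\pm1,\dots,\pm q$.

The scheduled block $b$ is $\hat H_b=\Theta^bX_b+\Theta^{-b}JX_bJ'$, where $J,J'$ are diagonal sign matrices. The matrix $X_b$ is obtained from $H_0$ by duplicating and scaling rows and columns, so its rank is at most $d$. For $i\le d$, Weyl's inequalities give
$$|\sigma_i(\hat H_b)-\Theta^b\sigma_i(X_b)|\le\Theta^{-b}\|X_b\|,\qquad\sigma_{d+i}(\hat H_b)\le\Theta^{-b}\sigma_i(X_b).\tag{7}$$

We show by descending induction that block $b$ supplies all the singular values of orders $\Theta^{\pm b}$. The blocks above $b$ have exhausted the more extreme orders. Hence the nonzero singular values of $\hat H_b$ are $O(\Theta^b)$ and $\Omega(\Theta^{-b})$. The first inequality in (7) gives $\|X_b\|=O(1)$, and the second gives $\sigma_d(X_b)=\Omega(1)$. By (7) again, the top $d$ values have order $\Theta^b$ and the other $d$ have order $\Theta^{-b}$. This completes the induction.

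Consequently $\Theta^{-b}\sigma_i(\hat H_b)$ is within $e^{\pm\epsilon/2}$ of $\sigma_i(H_0)$, and it differs from $\sigma_i(X_b)$ by $O(\Theta^{-2})$. Merge the duplicate rows and columns of $X_b$ by adding squared gains. This preserves its nonzero singular values and, for large $\Theta$, gives a $2\epsilon$-accurate schedule of $H_0$. Each block therefore has at least $k$ actuator activations. ∎

**Proof of the lower bound in Theorem 2.** Since $N^*\ge2n$, we may assume $\epsilon\le1/4$. It suffices to prove $N^*=\Omega(nF)$ for $F=\min\{n,\epsilon^{-2},T\}$, where $T$ is the largest of $1/\epsilon$, $\mu$ and $\sqrt{\mu/(\delta\epsilon)}$. We may also assume $F\ge16$.

If $T=1/\epsilon$, apply Proposition 1 with $L=1$ and $\sigma_i=\epsilon^i$.

In the other two cases put $r=4\lfloor F/16\rfloor\in[F/8,F/4]$. Then $4r\le n$ and $r\epsilon^2\le1/4$.

If $T=\mu$, take $w=0$ and all $\theta_j=0$. Since $2r\le\mu$, the matrix of Lemma 5 lies in $\mathcal S(2r,\mu,\delta)$.

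If $T=\sqrt{\mu/(\delta\epsilon)}$, then $T\ge1/\epsilon$ implies $\delta\le\mu\epsilon$. Take $\theta_j=\pm2j\delta/\mu$ with the repeating sign pattern $+,-,-,+$. These numbers sum to zero, and $w=2r\delta/\mu$ satisfies $w\le1/2$ and $r\epsilon w\le1/8$. The values $1\pm\theta_j$ are less than $2$ and at least $2\delta/\mu$ apart. Their logarithms are thus at least $\delta/\mu$ apart, so the matrix of Lemma 5 again lies in $\mathcal S(2r,\mu,\delta)$.

In both cases Lemmas 5 and 6 give $N^*\ge\lfloor n/(4r)\rfloor r^2/288=\Omega(nF)$. ∎

### The Cost of Separation

We now answer the third question. The bound covers every separated rule, including rules that make no attempt to approximate the Gramians.

**Theorem 4.** Let $0<\epsilon\le1/2$. A separated rule that is $\epsilon$-accurate on all of $\mathcal S(n,1,1)$ uses at least $n^2/(32(1+4n\epsilon^2))$ actuator activations on some system in that class.

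**Proof.** Take $A=0$, and consider the input matrices $F_n$ and $I$. The rule produces controllability Gramians $\hat{\mathcal P}$ and $\hat{\mathcal P}'$ that do not depend on $C$. Both are positive definite, and $\hat{\mathcal P}'$ is diagonal.

Given a unit vector $w$, choose an orthogonal matrix $W$ with first row $w^\top$. Put $C=F_n^\top\Sigma W$, with $\sigma_i=\zeta^{i-1}$ and $\zeta\le1/2$. Both systems have Hankel singular values $\sigma_i$, and they receive the same sensor gains.

By flatness, the columns of $\Gamma_{\rm s}F_n^\top$ have a common squared norm $q$. As $\zeta\to0$, the value $\hat\lambda_1/q$ tends to $w^\top\hat{\mathcal P}w$ for the first system and to $w^\top\hat{\mathcal P}'w$ for the second. Both schedules are $\epsilon$-accurate and $w$ is arbitrary, so
$$e^{-2\epsilon}\hat{\mathcal P}'\preceq\hat{\mathcal P}\preceq e^{2\epsilon}\hat{\mathcal P}'.$$

Thus $X=\hat{\mathcal P}'^{-1/2}\hat{\mathcal P}\hat{\mathcal P}'^{-1/2}$ has eigenvalues $e^{z_i}$ with $|z_i|\le2\epsilon$. Rescaling $X$ to unit diagonal gives the normalized Gramian $P$ of the weighting of $F_n$. Therefore
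$$-\log\det P=\sum_i\log X_{ii}-\log\det X\le\sum_i(e^{z_i}-1-z_i)\le4n\epsilon^2.$$
Lemma 4 gives the result. ∎

## 7 Examples

**Example 1 (collocated symmetric systems).** Let $A=A^\top$ with $0<\|A\|<1$, let $B$ have $m$ columns, and let $C=B^\top$. Then $\mathcal P=\mathcal Q\preceq BB^\top+A\mathcal PA$, and Weyl's inequality gives $\sigma_{i+m}\le\|A\|^2\sigma_i$. Under Assumption 1, our upper bounds apply with $\mu=m$ and $\delta=\min\{1,4\log(1/\|A\|)\}$.

**Example 2 (one input and one output).** The lower bound of Theorem 3(b) also arises with a single sensor and a single actuator, at a suitable horizon. Suppose that $n+1$ is prime, so that $g$ and $h+1$ in its proof are coprime. Let $t=g(h+1)$.

Choose real Fourier bases for $\phi$ and $\psi$. The cyclic shift $(a,b)\mapsto(a+1,b+1)$ acts on the columns of $V_{g,h}$ through a block-diagonal orthogonal matrix $A$, with blocks of size at most two. Let $B$ be one column of $V_{g,h}$, let $\Sigma$ equal $\zeta^{j-1}I$ on the $j$th block, and put $C=B^\top\Sigma$.

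Since $\Sigma$ commutes with $A$, the Chinese remainder theorem shows that $\mathcal H=V_{g,h}^\top\Sigma V_{g,h}$ up to row and column permutations. The limit (6) still holds for $j=1,g,n$, which are the only values used. Hence the bound $(1-\xi)\epsilon_0$ holds in the worst case over these single-input, single-output members of $\mathcal S(n,2,1)$.

## 8 Concluding Remarks

We determined, up to absolute constants, the worst-case number of weighted activations that preserves all Hankel singular values on each class $\mathcal S(n,\mu,\delta)$. For fixed $\mu,\delta$ and $1/n\ll\epsilon\ll1$, the optimal error is linear in the reciprocal budgets, and $(1+o(1))n/\epsilon$ activations on each side suffice. Separated rules need order $n\min\{n,\epsilon^{-2}\}$ activations on the same systems.

Our upper bounds rest on global minimization, and the constant $D$ in Theorem 3 is large. We leave open whether the sharp constant can be attained in polynomial time, and what gains are possible for unweighted schedules.

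## References

- Allen-Zhu, Z., Liao, Z., and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.
- Babecki, C., Steinerberger, S., and Thomas, R. R. (2023). Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204.
- Ballotta, L., et al. (2026). Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787.
- Bansal, N., Dadush, D., and Garg, S. (2016). An algorithm for Komlós conjecture matching Banaszczyk's bound. *FOCS*.
- Batson, J., Spielman, D. A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 1704–1721.
- Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., and Wang, J. (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *FOCS*.
- Friedland, O. (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.
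- Lau, L. C., Wang, R., and Zhou, H. (2025). Spectral sparsification by deterministic discrepancy walk. *SOSA*.
- Manohar, K., Kutz, J. N., and Brunton, S. L. (2018). Optimal sensor and actuator selection using balanced model reduction. arXiv:1812.01574.
- Mathias, R. (1998). Quadratic residual bounds for the Hermitian eigenvalue problem. *SIAM J. Matrix Anal. Appl.*, 19(2).
- Olshevsky, A. (2014). Minimal controllability problems. *IEEE Trans. Control Netw. Syst.*, 1(3).
- Reis, V., and Rothvoss, T. (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.
- Siami, M., and Jadbabaie, A. (2020). A separation theorem for joint sensor and actuator scheduling with guaranteed performance bounds. arXiv:2005.03143.
- Siami, M., Olshevsky, A., and Jadbabaie, A. (2018). Deterministic and randomized actuator scheduling with guaranteed performance bounds. arXiv:1805.00606.
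- Srivastava, N., and Trevisan, L. (2017). An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. arXiv:1707.06364.
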